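# Distributed Q-Learning for Stochastic LQ Control: Only Scalar Gains Exclude False Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sensor gains make distributed Q-learning converge for stochastic linear-quadratic control with unknown noise statistics. In the algorithm of Zhang-Xu-Li, each sensor multiplies its Bellman residual by a gain matrix, and the gains average to the identity. For positive semidefinite gains and at least two states, we prove a dichotomy. If some gain is not a multiple of the identity, then on every connected graph there is an open set of open-loop stable plants for which no initial value and no admissible step sizes give convergence to the correct solution. Sensors that approach this solution go on, with positive probability, to agree on a nonsymmetric solution of the Riccati equation whose controller destabilizes the plant. If all gains are multiples of the identity, the algorithm converges almost surely from almost every symmetric initial value, definite or not. We also find the exact rate at which the iterates become positive definite. An example with integer data illustrates false consensus.

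## 1 Introduction

Linear systems with multiplicative noise describe plants whose parameters fluctuate, such as those controlled over fading or lossy channels. Their linear-quadratic (LQ) optimal controller is determined by a generalized algebraic Riccati equation (ARE), whose coefficients involve the first two moments of the noise.

When these moments are unknown, the ARE has to be solved from samples. Du-Meng-Zhang [1] gave a centralized Q-learning algorithm that evolves in the cone of positive semidefinite matrices and converges whenever the problem is well-posed. On networks, Kar-Moura-Poor [2] developed distributed Q-learning for finite Markov decision processes. Bianchi-Fort-Hachem [3] proved convergence of distributed stochastic approximation in the presence of a global Lyapunov function. Malladi-Monshizadeh [4] recently solved the noise-free continuous-time ARE by a distributed flow started at zero. Zhang-Xu-Li [5] distributed the algorithm of [1] among $N$ sensors. Sensor $i$ multiplies the residual on the left by a gain $L_i$, which may for instance select a few rows. Theorem 4 of [5] asserts almost sure convergence, and the only condition on the gains is $\sum_iL_i=NI$.

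However, left multiplication destroys symmetry, and the ARE has other solutions outside the cone. Nonsymmetric Riccati equations are classical; see Freiling-Jank [6]. You-Molu-Abraham [7] observed in experiments that minimizing a Bellman residual can select a destabilizing solution. This raises the question of the present paper: *for which gains can the sensors agree on a wrong solution?*

We show that this happens for every nonscalar choice of positive semidefinite gains, however close to the identity (Theorem 1). Thus the assertion of [5] needs a further hypothesis. For scalar gains we prove more than was asserted: the initial values need not lie in the cone (Theorems 2 and 3). To our knowledge this is new even for the centralized algorithm of [1]. For the classical Riccati difference equation, indefinite initial values can be handled through an associated linear equation, as in Kuo-Lin-Shieh [8]. That representation does not carry over to relaxed steps or multiplicative noise. We use instead the principle that interior orbits of a holomorphic map govern almost all boundary orbits. It is due to Aaronson [9] and Doering-Mañé [10] for inner functions, and was extended to sequences of maps by Benini-Evdoridou-Fagella-Rippon-Stallard [11].

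Section 2 formulates the problem. Section 3 treats nonscalar and scalar gains in turn and ends with the classification. Section 4 gives an example, and Section 5 concludes.

*Notations.* For symmetric matrices, $\ge$ and $>$ denote the semidefinite and definite orders. A matrix is *scalar* if it is a multiple of $I$. The norm $\|\cdot\|$ is the Frobenius norm. A tuple $\mathbf G=(G_1,\dots,G_N)$ has average $\bar G$ and disagreement $\mathbf G^\perp=(G_i-\bar G)_i$. The positive constants $c,C$ may change from line to line. A Euclidean norm $|\cdot|$ is *adapted* to a Hurwitz operator $J$ if $\langle X,JX\rangle\le-c|X|^2$; such a norm exists by Lyapunov's theorem.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Consider the system
$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad A(k)=A+\bar A\omega(k),\quad B(k)=B+\bar B\omega(k).$$
Here $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and the $\omega(k)$ are independent Gaussian variables with unknown mean $\mu$ and variance $\sigma^2>0$. The cost is $\mathbb E\sum_k[x(k)^TQx(k)+u(k)^TRu(k)]$ with $Q,R>0$. We call $(A,\bar A,B,\bar B,Q,R)$ the *plant*, and put
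$$d=n+m,\qquad H=\operatorname{diag}\{Q,R\},\qquad \Upsilon_k=[A(k)\ \ B(k)],\qquad \zeta_k=1+\omega(k)^2 .$$

Partition vectors in $\mathbb R^d$ and matrices in $\mathbb R^{d\times d}$ into $x$- and $u$-blocks. With $\dagger$ denoting the pseudoinverse, define
$$\Gamma(G)=-G_{uu}^\dagger G_{ux},\qquad \Pi(G)=G_{xx}+G_{xu}\Gamma(G),$$
$$Y_k(G)=H+\Upsilon_k^T\Pi(G)\Upsilon_k-G,\qquad y(G)=\mathbb E\,Y_k(G).$$

The plant is *well-posed* if the ARE $P=\Pi(H+\mathbb E[\Upsilon_k^TP\Upsilon_k])$ has a solution $P>0$. By [1, Theorem 1.1], this is then the only positive semidefinite solution. Moreover, $G^*=H+\mathbb E[\Upsilon_k^TP\Upsilon_k]$ is a zero of $y$, and $u=\Gamma(G^*)x$ is the optimal controller. The sensors aim to learn $G^*$.

### 2.2 Preliminaries

Call $G$ *regular* if $G_{uu}$ is invertible, and call a tuple regular if all its members are. Put $F(G)=\begin{bmatrix}I\\ \Gamma(G)\end{bmatrix}$ and $F_*=F(G^*)$. For regular $G$, direct calculation gives
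$$GF(G)=\begin{bmatrix}\Pi(G)\\0\end{bmatrix},\qquad D\Pi(G)[X]=F(G^T)^TXF(G).\tag{1}$$
For $G\ge0$, the number $x^T\Pi(G)x$ is the minimum over $u$ of the quadratic form of $G$ at $(x,u)$. Hence $\Pi$ is monotone on the cone, and $0\le\Pi(G)\le F_*^TGF_*$ there.

On symmetric matrices define the order-preserving operator
$$\mathcal TX=\mathbb E[\Upsilon_k^TF_*^TXF_*\Upsilon_k].$$
Its spectral radius $\rho$ is the mean-square decay factor of the optimal closed loop. Choose $\theta_0\in(0,1)$ with $H\ge\theta_0G^*$. Then $\mathcal TG^*=G^*-H\le(1-\theta_0)G^*$, so $\rho<1$. By (1), $\mathcal T-I$ is the Jacobian of $y$ at $G^*$ on symmetric matrices. The implicit function theorem therefore shows that well-posed plants form an open set on which $G^*$ is continuous.

**Lemma 1.** *For a well-posed plant, let $G^\circ\ne G^*$ be a regular zero of $y$. Then $u=\Gamma(G^\circ)x$ is not mean-square stabilizing.*

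*Proof.* Let $F=F(G^\circ)$ and $P^\circ=\Pi(G^\circ)$. By (1),
$$P^\circ=F^TG^\circ F=F^THF+\mathbb E[(\Upsilon_kF)^TP^\circ(\Upsilon_kF)].$$
If the closed loop $\Upsilon_kF$ were mean-square stable, iterating this identity would show that $P^\circ$ is symmetric and $P^\circ\ge Q$. Since $P^\circ$ solves the ARE, we would get $P^\circ=P$ and $G^\circ=G^*$. ∎

A *stable zero* is a regular zero of $y$ at which the Jacobian of $y$ on $\mathbb R^{d\times d}$ is Hurwitz.

## 3 Main Results

### 3.1 The Distributed Q-Learning Algorithm

The sensors form a connected undirected graph and iterate
$$G_i(k+1)=(W\mathbf G(k))_i+\alpha(k)L_iY_k(G_i(k)),\qquad (W\mathbf G)_i=\sum_jw_{ij}G_j.\tag{2}$$
We assume the following throughout.

- The matrix $W$ is symmetric and stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i,j$ are neighbors. Thus $\|W\mathbf G^\perp\|\le\lambda\|\mathbf G^\perp\|$ for some $\lambda\in(0,1)$.
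- The step sizes are deterministic and positive, with $\sum\alpha(k)=\infty$ and $\sum\alpha(k)^2<\infty$.
- The gains are symmetric, with $L_i\ge0$ and $\sum_iL_i=NI$.

Write $\mathbf G^*=(G^*,\dots,G^*)$.

**Remark 1.** Algorithm (2) is that of [5] with edge weights inserted. The analysis in [5] uses geometric decay of the disagreement. This requires weights, because the Laplacian of an unweighted graph with an edge has an eigenvalue at least $2$. The gains are lost in the boundedness proof of [5], whose equation (19) omits $L_i$.

### 3.2 False Consensus under Nonscalar Gains

We first show that late iterates follow the equation $\dot G=y(G)$. We then show that a few large noise samples can drive the average to a matrix with singular $uu$-block. Finally, we build a plant for which a wrong stable zero attracts points beside that matrix.

#### 3.2.1 Capture Analysis

A tuple $\mathbf G$ is *captured* by a stable zero $G^\circ$ if

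- $W^l\mathbf G$ is regular for all $l\ge0$, and
- the solution of $\dot G=y(G)$ starting at $\bar G$ stays regular and tends to $G^\circ$.

Capture persists under small changes of the tuple and the plant, with $G^\circ$ continued by the implicit function theorem. Indeed, the members of $W^l\mathbf G$ tend geometrically to the regular matrix $\bar G$, so only finitely many $l$ matter. Also, in finite time the solution enters a ball on which all nearby vector fields are contracting in an adapted norm.

The next lemma is a network version of the standard lock-in argument; see Benaïm [12, Section 7].

**Lemma 2.** *Let $\mathcal K$ be a compact set of tuples captured by $G^\circ$, and let $p<1$. There is $\delta>0$ with the following property. If $\mathbf G(k_0)\in\mathcal K$ and $\sum_{k\ge k_0}\alpha(k)^2\le\delta^2$, then all $G_i(k)$ tend to $G^\circ$ with conditional probability at least $p$.*

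*Proof.* By compactness, it suffices to treat a small neighborhood of one captured tuple $\mathbf G$. Let $\mathcal O$ consist of the orbit of $\bar G$, its limit $G^\circ$, and all matrices $(W^l\mathbf G)_i$. This is a compact set of regular matrices. Multiply $Y_k$ by a smooth cutoff that equals one near $\mathcal O$ and has compact support among the regular matrices. The modified $Y_k$ is bounded and Lipschitz with constant $C\zeta_k$. We analyze the modified algorithm and check at the end that the cutoff is inactive.

The disagreement satisfies
$$\|\mathbf G^\perp(k)-W^{k-k_0}\mathbf G^\perp(k_0)\|\le\epsilon_k:=C\sum_{j=k_0}^{k-1}\lambda^{k-1-j}\alpha(j)\zeta_j,\qquad \mathbb E\sum_k\epsilon_k^2\le C\delta^2.\tag{3}$$
The average satisfies $\bar G(k+1)=\bar G(k)+\alpha(k)y(\bar G(k))+e_k$, where
$$e_k=\alpha(k)(Y_k-y)(\bar G(k))+\frac{\alpha(k)}N\sum_iL_i\big[Y_k(G_i(k))-Y_k(\bar G(k))\big].$$
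The first terms are martingale differences of total variance at most $C\delta^2$. The second are bounded by $C\alpha(k)\zeta_k\|\mathbf G^\perp(k)\|$, whose expected sum is at most $C\delta$ by (3) and Cauchy-Schwarz. Hence $r_k=\sum_{j\ge k}e_j$ exists and tends to zero a.s., and Doob's inequality gives $\mathbb E\sup_k\|r_k\|\le C\delta$. For small $\delta$, the event $\sup_k(\epsilon_k+\|r_k\|)\le\sqrt\delta$ has probability at least $p$. We work on this event.

The matrices $X_k=\bar G(k)+r_k$ obey the perturbed Euler scheme
$$X_{k+1}=X_k+\alpha(k)y(X_k-r_k).$$
Fix a small ball about $G^\circ$ in an adapted norm. If $\delta$ and the neighborhood of $\mathbf G$ are small, Gronwall's inequality shows that $X_k$ follows the orbit of $\bar G$ as closely as desired until it enters this ball. Inside the ball,
$$|X_{k+1}-G^\circ|\le(1-c\alpha(k))|X_k-G^\circ|+C\alpha(k)\|r_k\|.$$
So $X_k$ stays there and tends to $G^\circ$. By (3), every $G_i(k)$ tends to $G^\circ$ as well.

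Finally, fix $l_0$ with $\lambda^{l_0}$ small. For small $\delta$, the matrix $G_i(k_0+l)$ is close to $(W^l\mathbf G)_i$ when $l\le l_0$, and close to $X_{k_0+l}$ when $l>l_0$. Thus the cutoff equals one along the whole trajectory. ∎

#### 3.2.2 Reachability Analysis

For $V\in\mathbb R^{n\times d}$, the *$V$-jump of size $t\ge0$* is the map
$$G_i\longmapsto(W\mathbf G)_i+tL_iV^T\Pi(G_i)V,\qquad i=1,\dots,N.\tag{4}$$
Jumps are applied only to regular tuples. They describe steps of (2) in which $\alpha(k)$ is small and $\omega(k)$ is large.

In this subsection $n=2$ and $m=1$. Call a finite sequence of jumps *good* if the last size is positive and the final average $Z$ has these properties:

1. $Z_{uu}=0$, and $Z_{uu}$ has nonzero derivative with respect to the last size.
2. The vectors $Z_{xu}$ and $Z_{ux}^T$ are linearly independent.

Goodness is robust. After a small change of $V$, the initial tuple or the earlier sizes, a small change of the last size restores it.

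**Lemma 3.** *If the gains are not all scalar, there are $H=\operatorname{diag}\{Q,1\}>0$, a matrix $V$, and a good sequence of $V$-jumps of positive sizes starting from $(H,\dots,H)$.*

*Proof. Step 1: choice of directions.* Take $a\in\mathbb R^3$ near $(0,0,1)^T$ with $a_u=1$, and put $\beta_i=(L_ia)_u$. If $(L_i)_{uu}>0$, then $\beta_i>0$. Otherwise the last row of $L_i\ge0$ vanishes and $\beta_i=0$.

Some gain with $(L_i)_{uu}>0$ is nonscalar. If not, the remaining gains would sum to a scalar matrix with zero $uu$-entry, and so they would all vanish. Call this gain $L_1$, and choose $a$ not to be one of its eigenvectors. We can then choose $z\in\mathbb R^3$ with
$$z^Ta=1,\qquad z^TL_1a<0,\qquad z_x\ne0,\qquad z_u\ne0.$$
The numbers $\kappa_i=z^TL_ia$ have average one, and $\kappa_1\beta_1<0$.

*Step 2: three jumps from an auxiliary matrix.* Let $v\in\mathbb R^2$ lie on the line $z_x^Tv=-z_u$, and let $s>0$. Put
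$$q=\begin{bmatrix}v\\1\end{bmatrix},\qquad G_0=\operatorname{diag}\{0,0,s^2\}+qq^T,\qquad V_0=z_xa^T.$$
On tuples of the form $G_i=G_0+b_ia^T$, a $V_0$-jump acts by
$$b_i\mapsto\sum_jw_{ij}b_j+t\,\pi_s(b_i)L_ia,$$
where
$$\pi_s(b)=z_x^T\Pi(G_0+ba^T)z_x=z_u^2+(z_x^Tb_x)(z_x^Ta_x)-\frac{(z_x^Tb_x-z_u)(b_uz_x^Ta_x-z_u)}{1+s^2+b_u}.$$
This function does not depend on $v$, and
$$\pi_s(0)=\frac{z_u^2s^2}{1+s^2}>0,\qquad \pi_s(b)=\frac{z^Tb}{1+b_u}+O(s^2)\quad(b_u\ne-1).$$

Start from $b_i=0$. A jump of size $s/\pi_s(0)$ gives $b_i=sL_ia$, so that $\pi_s(b_i)=s\kappa_i+O(s^2)$. A second jump of size $\tau/s$ gives $b_i=\tau\kappa_iL_ia+O(s)$. Suppose all $1+\tau\kappa_i\beta_i$ are nonzero. A third jump of size $t$ then gives the average $\bar b=b'+tb''$, where, as $s\to0$,
$$b'\to\frac\tau N\sum_i\kappa_iL_ia,\qquad b''\to\frac\tau N\sum_i\frac{\kappa_i^2}{1+\tau\kappa_i\beta_i}L_ia.\tag{5}$$

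Let $\tau_*$ be the least positive $\tau$ at which a denominator in (5) vanishes. We examine the two limits as $\tau$ decreases to $\tau_*$.

- The vanishing denominators are negative, and their indices have $\kappa_i<0<\beta_i$. Hence $b''_u\to-\infty$ and $z^Tb''\to+\infty$.
- At $\tau_*$, the number $1+b'_u=\frac1N\sum_i(1+\tau_*\kappa_i\beta_i)$ is positive, because all terms are nonnegative and some $\kappa_i$ is positive.
- We have $z^Tb'=\frac\tau N\sum_i\kappa_i^2>0$.

Fix $\tau$ slightly above $\tau_*$, and then $s$ small, so that
$$1+s^2+b'_u>0>b''_u,\qquad z^Tb'>0,\qquad z^Tb''>0.$$
There is a unique $t>0$ with $\bar b_u=-(1+s^2)$. It gives property 1, and also $z^T\bar b>0$.

*Step 3: independence.* For $Z=G_0+\bar ba^T$, put $\xi=Z_{xu}=v+\bar b_x$ and $\eta=Z_{ux}^T=v-(1+s^2)a_x$. The difference $\xi-\eta$ does not depend on $v$, and
$$z_x^T(\xi-\eta)=z^T\big(\bar b+(1+s^2)a\big)>0.$$
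So $\xi-\eta$ is not parallel to the line on which $v$ moves. Therefore $\det[\xi-\eta,\ \eta]$ is a nonconstant affine function on that line. Choosing $v$ where it is nonzero gives property 2.

*Step 4: starting from a block diagonal matrix.* Complete $z_x$ to a basis $(z_x,z')$ of $\mathbb R^2$. For $\nu>0$ define $V$, $Q$ and $H$ by
$$V=z_xa^T+\nu z'q^T,\qquad [z_x\ z']^TQ\,[z_x\ z']=\operatorname{diag}\{\nu^4,\nu\},\qquad H=\operatorname{diag}\{Q,s^2\}.$$
From $(H,\dots,H)$, a $V$-jump of size $t_0\nu^{-3}$ gives $G_i=H+t_0L_i(qq^T+\nu aa^T)$. Follow it by $l$ jumps of size zero. For each $\nu$, all these tuples are regular unless $t_0$ lies in a countable set.

As $\nu\to0$, $t_0\to1$ and $l\to\infty$, the resulting tuple tends to $(G_0,\dots,G_0)$, and $V\to V_0$. By robustness, appending the three jumps above gives a good sequence, and the zero sizes can then be made positive. Since (4) is homogeneous of degree one in $\mathbf G$, we may finally divide $H$ by $s^2$. ∎

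**Lemma 4.** *Let $H=\operatorname{diag}\{Q,1\}$. Let $Z$ satisfy $Z_{uu}=0$, with $\xi_0=Z_{xu}$ and $\eta_0=Z_{ux}^T$ independent. There is a matrix $[A_0\ B_0]$ with the following property.*

*Suppose $Z_\varepsilon\to Z$ as $\varepsilon\to0$ and $(Z_\varepsilon)_{uu}=-\varepsilon^2$. For the noise-free plant $\Upsilon_k\equiv\varepsilon[A_0\ B_0]$ with small $\varepsilon>0$, the solution of $\dot G=y(G)$ from $Z_\varepsilon$ stays regular and tends to a nonsymmetric stable zero.*

*Proof.* Define $A_0$ and $B_0$ by
$$A_0^T\xi_0=\xi_0,\qquad A_0^T\eta_0=-\eta_0,\qquad B_0^T\xi_0=-1,\qquad B_0^T\eta_0=1.$$
Use the coordinates $\xi=G_{xu}$, $\eta=G_{ux}^T$, $S=\varepsilon G_{xx}$ and $h=-G_{uu}/\varepsilon^2$. Then $\varepsilon^2\Pi(G)=\varepsilon S+\xi\eta^T/h$, and the equation becomes
$$\begin{aligned}
\dot\xi&=-\xi+\frac{B_0^T\eta}{h}A_0^T\xi+O(\varepsilon),&\qquad \dot S&=-S+O(\varepsilon),\\
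\dot\eta&=-\eta+\frac{B_0^T\xi}{h}A_0^T\eta+O(\varepsilon),& \varepsilon^2\dot h&=-1-\frac{(B_0^T\xi)(B_0^T\eta)}h+O(\varepsilon).
\end{aligned}$$
Each remainder is $\varepsilon$ times a function that is smooth in all variables, including $\varepsilon$, for $h\neq0$. Put $\chi=(\xi,\eta,S)$ and $\chi_0=(\xi_0,\eta_0,0)$. In these coordinates $Z_\varepsilon$ tends to $(\chi_0,1)$.

At this point and $\varepsilon=0$, all right-hand sides vanish, and the last has $h$-derivative $-1$. Its zero set is therefore locally a smooth graph $h=\phi(\chi,\varepsilon)$, with $\phi(\chi,0)=-(B_0^T\xi)(B_0^T\eta)$. Substituting $h=\phi$ gives a reduced system for $\chi$, which at $\varepsilon=0$ reads
$$\dot\xi=-\xi-\frac{A_0^T\xi}{B_0^T\xi},\qquad \dot\eta=-\eta-\frac{A_0^T\eta}{B_0^T\eta},\qquad\dot S=-S.$$
At $\chi_0$, the Jacobian of the first equation maps $\xi_0\mapsto-\xi_0$ and $\eta_0\mapsto\xi_0-2\eta_0$. That of the second maps $\eta_0\mapsto-\eta_0$ and $\xi_0\mapsto\eta_0-2\xi_0$. The reduced Jacobian is thus Hurwitz, and the reduced system has equilibria $\chi_\varepsilon\to\chi_0$.

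We use the composite Lyapunov function of singular perturbation theory [13, Chapter 11]. With an adapted norm, put $\tilde h=h-\phi(\chi,\varepsilon)$ and $\mathcal L=|\chi-\chi_\varepsilon|^2+\tilde h^2$. For small $\varepsilon$, near $(\chi_0,1)$,
$$\dot{\mathcal L}\le-c|\chi-\chi_\varepsilon|^2+C|\chi-\chi_\varepsilon||\tilde h|+(C-\varepsilon^{-2})\tilde h^2\le-\tfrac c2\mathcal L .$$
Neither the neighborhood nor the constants depend on $\varepsilon$. Hence $(\chi_\varepsilon,\phi(\chi_\varepsilon,\varepsilon))$ attracts $Z_\varepsilon$ for small $\varepsilon$. This equilibrium is exponentially stable, so its Jacobian is Hurwitz. It is nonsymmetric because $\xi_0\ne\eta_0$. ∎

#### 3.2.3 Convergence to a Wrong Solution

**Theorem 1.** *Let $n\ge2$ and $m\ge1$. Fix $W$, $\mu$, $\sigma$ and gains that are not all scalar. There is a nonempty open set of well-posed plants, mean-square stable in open loop, each of which has the following properties.*

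*(i) The map $y$ has a nonsymmetric stable zero $G^\circ$, and $\Gamma(G^\circ)$ is not mean-square stabilizing.*

*(ii) There are a neighborhood $U$ of $\mathbf G^*$ and $\delta>0$ such that, if $\mathbf G(k_0)\in U$ and $\sum_{k\ge k_0}\alpha(k)^2\le\delta^2$, then all $G_i(k)$ tend to $G^\circ$ with positive conditional probability.*

*(iii) For every initial tuple and every step-size sequence, $\mathbf G(k)$ fails to converge to $\mathbf G^*$ in probability.*

*Proof. Step 1: reduction to three coordinates.* Take a nonscalar gain. Its compression to $E_x\times E_u$ is nonscalar for some plane $E_x\subset\mathbb R^n$ and some line $E_u\subset\mathbb R^m$. Otherwise its Rayleigh quotient would agree at $(x,u)$, $(x,0)$, $(x',0)$ and $(x',u')$ for all $x,x'\ne0$, and would be constant.

Orthogonal changes of the state and input coordinates preserve the form of (2). We may therefore assume that this subspace carries the coordinates $x_1,x_2,u_1$. Write $\hat G$ for the corresponding $3\times3$ submatrix of $G$. Apply Lemmas 3 and 4 to the gains $\hat L_i$. Extend $V$ and $[A_0\ B_0]$ to full size by zeros, and $H$ by an identity block. Consider the noise-free plant $\varepsilon[A_0\ B_0]$.

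Let $\mathcal S$ be the set of $G$ for which $G-H$ vanishes outside the three chosen columns. For $G\in\mathcal S$, block triangular inversion shows that $\det G_{uu}=\hat G_{uu}$ and, when this is nonzero, that the leading $2\times2$ block of $\Pi(G)$ is $\Pi(\hat G)$. Jumps preserve $\mathcal S$ and act on the submatrices as jumps with gains $\hat L_i$.

Under $\dot G=y(G)$, every entry $g$ of $G-H$ outside the submatrix obeys $\dot g=-g$. Thus the flow also preserves $\mathcal S$, and it acts on $\hat G$ as the flow of Lemma 4. A stable zero of that flow extends to a stable zero in full dimension, since the full Jacobian is block triangular with additional block $-I$.

*Step 2: construction of the plant.* As $\varepsilon\to0$, the matrix $G^*$ lies in $\mathcal S$ and tends to $H$. Run the good sequence from $\mathbf G^*$. By property 1, the last size can be adjusted by $o(1)$ so that the submatrix of the final average has $uu$-entry $-\varepsilon^2$. By Lemma 4, for a fixed small $\varepsilon$ this average lies in the open basin of a nonsymmetric stable zero.

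For the final tuple $\mathbf G$, each determinant $\det((W^l\mathbf G)_i)_{uu}$ is a rational function of the sizes. It equals $\det G^*_{uu}\ne0$ when all sizes vanish. An arbitrarily small change of the sizes therefore makes all these countably many determinants nonzero. The final tuple is then captured.

Now add noise by taking
$$\Upsilon_k=\varepsilon[A_0\ B_0]+\varepsilon'(\omega(k)-\mu)V$$
with small $\varepsilon'>0$. Since $G^*$ is continuous in the plant and capture persists, the same jumps still lead from $\mathbf G^*$ to a captured tuple. After rescaling their sizes, they are $[\bar A\ \bar B]$-jumps. For small $\varepsilon$ and $\varepsilon'$, we have obtained a plant that is well-posed, is mean-square stable in open loop, and satisfies:

> (J) A finite sequence of $[\bar A\ \bar B]$-jumps of positive sizes $t_0,\dots,t_{l-1}$ leads from $\mathbf G^*$ to a tuple captured by a nonsymmetric stable zero $G^\circ$.

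All three properties are open in the plant. Lemma 1 gives (i).

*Step 3: the noise performs the jumps.* If $\omega(k)=\sqrt{t/\alpha(k)}$, then
$$\sqrt{\alpha(k)}\,\Upsilon_k=\sqrt{\alpha(k)}\,[A\ B]+\sqrt t\,[\bar A\ \bar B].$$
So step $k$ of (2) differs from the jump of size $t$ by $O(\sqrt{\alpha(k)})$, uniformly for bounded $t$ and on compact sets of regular tuples.

Let $\mathcal K$ be a compact neighborhood of the final tuple in (J) that consists of captured tuples. If $U$ and $\delta$ are small, then $\mathbf G(k_0+l)\in\mathcal K$ whenever $\mathbf G(k_0)\in U$ and each $\sqrt{\alpha(k_0+j)}\,\omega(k_0+j)$, $0\le j<l$, is close enough to $\sqrt{t_j}$. This condition on the noise is independent of the past and has positive probability. Lemma 2 gives (ii).

If $\mathbf G(k)\to\mathbf G^*$ in probability, then $\mathbb P(\mathbf G(k_0)\in U)>0$ for all large $k_0$. By (ii), the iterates tend to $G^\circ\neq G^*$ with positive probability. This contradiction proves (iii). ∎

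### 3.3 Convergence Analysis under Scalar Gains

In this subsection the plant is any well-posed plant, $n,m,N\ge1$, and $L_i=\ell_iI$. We assume
$$\alpha(k)\lambda_{\max}(L_i)<w_{ii}\quad\text{for all }i,k.\tag{6}$$
This always holds from some time on, and the results apply with that time as the initial time. Under (6), the update
$$G_i(k+1)=(w_{ii}-\alpha(k)\ell_i)G_i(k)+\sum_{j\ne i}w_{ij}G_j(k)+\alpha(k)\ell_i\big[H+\Upsilon_k^T\Pi(G_i(k))\Upsilon_k\big]\tag{7}$$
has nonnegative coefficients, and the first is positive.

#### 3.3.1 Positive Semidefinite Initial Values

We begin by carrying the comparison argument of [1] over to the network.

**Lemma 5.** *Almost surely, every solution of (7) whose members are all positive semidefinite at some time converges to $\mathbf G^*$.*

*Proof.* First consider an affine recursion on symmetric matrices,
$$X_i(k+1)=(W\mathbf X(k))_i+\alpha(k)\ell_i\big[\mathcal M_kX_i(k)+D_k\big].\tag{8}$$
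Here $\mathcal M_k$ and $D_k$ are fixed polynomials in $\omega(k)$, and $\mathbb E\mathcal M_k$ is Hurwitz. We claim that every $X_i(k)$ tends a.s. to $-(\mathbb E\mathcal M_k)^{-1}\mathbb ED_k$.

After a translation, assume $\mathbb ED_k=0$. With an adapted norm, put $\mathcal L_k=|\bar X(k)|^2+\|\mathbf X^\perp(k)\|^2$. Writing $\mathbb E_k$ for expectation given the past, we get
$$\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-c\alpha(k)|\bar X|^2-(1-\lambda^2)\|\mathbf X^\perp\|^2+C\alpha(k)\|\mathbf X^\perp\|\sqrt{\mathcal L_k}+C\alpha(k)^2(1+\mathcal L_k).$$
By Young's inequality, this is at most $(1-c\alpha(k))\mathcal L_k+C\alpha(k)^2$ for large $k$. The supermartingale theorem of Robbins-Siegmund [14] shows that $\mathcal L_k$ converges and $\sum\alpha(k)\mathcal L_k<\infty$ a.s. Hence $\mathcal L_k\to0$. Solutions of (8) are affine in the initial value, so one null set serves all initial times and values.

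Now (7) preserves positive semidefiniteness. Replacing $\Pi(G_i)$ by $F_*^TG_iF_*$ gives an order-preserving recursion of the form (8), with $\mathbb E\mathcal M_k=\mathcal T-I$. Its solution dominates $G_i(k)$ and tends to $G^*$.

For a lower bound, let $\theta_*$ be the supremum of those $\theta\in[0,1]$ for which eventually all $G_i(k)\ge\theta G^*$. For any rational such $\theta$, eventually $\Pi(G_i(k))\ge\theta P$. Replacing $\Pi(G_i)$ by $\theta P$ gives a lower bound of the form (8), with limit
$$H+\theta(G^*-H)\ge\big(\theta+(1-\theta)\theta_0\big)G^*.$$
Thus $\theta_*\ge\theta_*+(1-\theta_*)\theta_0$, which forces $\theta_*=1$. ∎

#### 3.3.2 Indefinite Initial Values

Fix arbitrary symmetric matrices $G_1^0,\dots,G_N^0$. Let $G_i(k;s)$ be the iterates started from $G_i^0+sI$.

**Theorem 2.** *Almost surely, $G_i(k;s)\to G^*$ for all $i$ and Lebesgue-almost every $s\in\mathbb R$. Consequently, (2) converges a.s. to $\mathbf G^*$ from almost every symmetric initial tuple.*

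*Proof.* Fix a noise sequence for which Lemma 5 holds. Choose $s_0$ with all $G_i^0+(s_0-1)I>0$. For real $s\ge s_0-1$, the iterates are positive definite and tend to $G^*$.

Next let $s$ be complex with $\operatorname{Im}s>0$. If $G$ is complex symmetric and $\operatorname{Im}G>0$, then $G_{uu}$ is invertible. The first identity in (1) gives $\Pi(G)=F^{\mathsf H}GF$, where $F=F(G)$ and $\mathsf H$ denotes the conjugate transpose. Hence
$$\operatorname{Im}\Pi(G)=F^{\mathsf H}(\operatorname{Im}G)F>0.$$
By (7) and induction, $\operatorname{Im}G_i(k;s)>0$ for all $i,k$. So $G_i(k;\cdot)$ is a rational function with real coefficients. None of the determinants inverted along the way vanishes identically, so this function agrees with the algorithm at all but finitely many real $s$.

Fix $i$ and $v\in\mathbb R^d\setminus\{0\}$, and put $f_k(s)=v^TG_i(k;s)v$. A real rational function that maps the upper half-plane into itself has the form
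$$f_k(s)=c_0+c_1s+\sum_j\frac{\gamma_j}{\tau_j-s},\qquad c_0,\tau_j\in\mathbb R,\quad c_1\ge0,\quad\gamma_j>0.\tag{9}$$
Here all poles satisfy $\tau_j<s_0-1$. Thus $f_k$ is increasing and concave on $[s_0-1,\infty)$, and
$$0<f_k'(s_0)\le f_k(s_0)-f_k(s_0-1)\to0.$$
Fix $\gamma>0$. The ratio $|\tau-\mathrm i\gamma|/|\tau-s_0|$ is bounded above and away from zero for $\tau\le s_0-1$. Comparing the terms of (9) one by one gives
$$c\,f_k'(s_0)\le\operatorname{Im}f_k(\mathrm i\gamma)\le|f_k(\mathrm i\gamma)-f_k(s_0)|\le C f_k'(s_0),\tag{10}$$
with constants independent of $k$. Therefore $f_k(\mathrm i\gamma)\to v^TG^*v$.

Give $s$ the centered Cauchy law of scale $\gamma$. For $t>0$, the function $e^{\mathrm itf_k}$ is bounded and holomorphic on the upper half-plane. Poisson's formula yields
$$\mathbb E_s\,e^{\mathrm itf_k(s)}=e^{\mathrm itf_k(\mathrm i\gamma)}.$$
So $f_k(s)$ is Cauchy with center $\operatorname{Re}f_k(\mathrm i\gamma)$ and scale $\operatorname{Im}f_k(\mathrm i\gamma)$. This invariance of the Cauchy family is classical; see Letac [15].

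It follows that $f_k(s)\to v^TG^*v$ in probability with respect to $s$. Finitely many quadratic forms determine a symmetric matrix, so $G_i(k;s)\to G^*$ in probability. In particular, for almost every $s$ there is a time at which all $G_i(k;s)$ are positive definite. Lemma 5 gives convergence for these $s$. The last assertion follows from Fubini's theorem. ∎

The same representation gives the exact rate at which indefiniteness disappears.

**Theorem 3.** *Let $s$ be a centered Cauchy variable of any positive scale, independent of the noise. Let $p_k$ be the conditional probability, given the noise, that some $G_i(k;s)$ is not positive definite. With $T_k=\sum_{j<k}\alpha(j)$,*
$$\lim_{k\to\infty}\frac{\log p_k}{T_k}=-(1-\rho)\quad\text{a.s.}$$
*The limit does not depend on the graph, the scalar gains or the matrices $G_i^0$.*

*Proof.* Constants in this proof may depend on the noise sequence. Put $\Delta_i(k)=\partial_sG_i(k;s_0)>0$. The Cauchy variables $f_k(s)$ have convergent centers, and by (10) their scales are comparable to $v^T\Delta_i(k)v$.

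If $G_i(k;s)$ is not positive definite, one of finitely many of these variables is at least a fixed distance from its limit. Conversely, $G_i(k;s)$ is not positive definite if a diagonal entry is negative. The Cauchy tail formula therefore gives, for large $k$,
$$c\|\boldsymbol\Delta(k)\|\le p_k\le C\|\boldsymbol\Delta(k)\|.\tag{11}$$

By (1), $\boldsymbol\Delta$ solves the order-preserving linear recursion
$$X_i(k+1)=(W\mathbf X(k))_i+\alpha(k)\ell_i\big[\Upsilon_k^TF_{ik}^TX_i(k)F_{ik}\Upsilon_k-X_i(k)\big],\tag{12}$$
where $F_{ik}=F(G_i(k;s_0))\to F_*$. Let $k_j$ be the first $k$ with $T_k\ge j$, and let $\Psi_j$ be the transition operator of (12) from $k_j$ to $k_{j+1}$. We claim that
$$\Psi_j\to\Psi,\qquad\text{where }(\Psi\mathbf X)_i=e^{\mathcal T-I}\bar X .$$

Almost surely, $\alpha(k)\zeta_k\to0$ and the series $\sum_k\alpha(k)(\omega(k)^l-\mathbb E\omega(k)^l)$ converge for $l=1,2$. So the sums of $\alpha(k)\zeta_k$ over the blocks $[k_j,k_{j+1})$ are bounded, and so are all transition operators within a block. If $\|\mathbf X(k_j)\|\le1$, then on the block $\|\mathbf X^\perp(k)\|\le\lambda^{k-k_j}+o(1)$, and $\bar X$ has uniformly bounded total variation.

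In the averaged recursion, replacing $X_i$ by $\bar X$ and $F_{ik}$ by $F_*$ therefore costs $o(1)$ over the block. Summation by parts against the convergent series then removes the noise, leaving
$$\bar X(k)=\bar X(k_j)+\sum_{l=k_j}^{k-1}\alpha(l)(\mathcal T-I)\bar X(l)+o(1)$$
uniformly on the block. Gronwall's inequality proves the claim.

By the Perron-Frobenius theorem for cones, $\rho$ is an eigenvalue of $\mathcal T$. So $\Psi$ has spectral radius $r=e^{\rho-1}$. For each $\epsilon>0$, a norm in which $\Psi$ has operator norm below $r+\epsilon$ gives $\|\boldsymbol\Delta(k_j)\|\le C(r+\epsilon)^j$.

For the lower bound, split the space into $\Psi$-invariant subspaces $E_1\oplus E_2$, where $E_1$ belongs to the eigenvalues of modulus $r$. For small $\epsilon$, choose norms such that $|\Psi x|\ge(r-\epsilon)|x|$ on $E_1$ and $|\Psi x|\le(r-3\epsilon)|x|$ on $E_2$. For all $j$ beyond some $j_0$, the operator $\Psi_j$ preserves the set $\{|x_2|\le|x_1|\}$ and multiplies $|x_1|$ there by at least $r-2\epsilon$. Hence some solution of (12) starting at $k_{j_0}$ has $\|\mathbf X(k_j)\|\ge c(r-2\epsilon)^j$.

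The inequalities $-C\Delta_i\le X_i\le C\Delta_i$ hold at time $k_{j_0}$ for some $C$, and (12) preserves them. So $\boldsymbol\Delta$ obeys the same lower bound. The bounds on transitions within blocks extend both estimates to all $k$. Letting $\epsilon\to0$ gives $T_k^{-1}\log\|\boldsymbol\Delta(k)\|\to\rho-1$, and (11) finishes the proof. ∎

**Remark 2.** Take $n=m=N=1$, $A=B=Q=R=1$ and $\bar A=\bar B=0$. The indefinite matrix $I+\frac{1-\sqrt5}2\begin{bmatrix}1&1\\1&1\end{bmatrix}$ is a fixed point of (2), so the exceptional set in Theorem 2 cannot be removed. Also, symmetric solutions of $\dot G=y(G)$ satisfy $\frac d{dt}G_{uu}^2=-2G_{xu}^2+O(|G_{uu}|)$ on bounded sets. An open set of them reaches $G_{uu}=0$ in finite time. Theorem 2 thus covers initial values from which the mean differential equation breaks down.

### 3.4 Classification of the Gains

Combining the two cases answers the question of Section 1.

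**Theorem 4.** *Let $n\ge2$ and $m\geq1$, and fix $W$, $\mu$, $\sigma$ and the gains. The following statements are equivalent.*

*a. Every $L_i$ is scalar.*

*b. For every well-posed plant, every step-size sequence satisfying (6), and almost every symmetric initial tuple, algorithm (2) converges a.s. to $\mathbf G^*$.*

*c. For every well-posed plant, there are a step-size sequence and an initial tuple for which (2) converges in probability to $\mathbf G^*$.*

*Proof.* Theorem 2 shows that a implies b. Clearly b implies c. Theorem 1(iii) shows that c implies a. ∎

## 4 Numerical Example

The probability obtained in Theorem 1 may be very small, because it comes from large noise samples. The following example, which can be checked by hand, shows that one large initial step can make false consensus likely. Let $\mu=0$, let $\bar A,\bar B$ be arbitrary, and take
$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad R=1.$$
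The pair $(A,B)$ is controllable, so the plant is well-posed for small $\sigma$. In the limit $\sigma=0$, the map $y$ has the zero
$$G^\circ=\begin{bmatrix}2&-3&-2\\3&7&3\\-2&-3&-1\end{bmatrix},\qquad \Pi(G^\circ)=\begin{bmatrix}6&3\\-3&-2\end{bmatrix},\qquad\Gamma(G^\circ)=\begin{bmatrix}-2&-3\end{bmatrix}.$$

The closed loop $A+B\Gamma(G^\circ)$ has eigenvalues $(-3\pm\sqrt5)/2$ and is unstable. The matrix $A+B\Gamma(G^{\circ T})$ has eigenvalues $(3\pm\sqrt5)/2$. By (1), each eigenvalue of the Jacobian of $y$ is either $-1$, or $-1$ plus a product of one number from each pair. These products are negative, so $G^\circ$ is a stable zero.

Take two sensors with all $w_{ij}=1/2$. They share the rows through $L_1=\operatorname{diag}\{0,2,0\}$ and $L_2=\operatorname{diag}\{2,0,2\}$, and start from the positive definite matrices
$$G_1(0)=\begin{bmatrix}4&-1&0\\-1&4&-1\\0&-1&1\end{bmatrix},\qquad G_2(0)=\begin{bmatrix}10&7&6\\7&8&7\\6&7&7\end{bmatrix}.$$
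With $\alpha(0)=1$ and $\omega(0)=0$, one step of (2) gives
$$G_1(1)=\begin{bmatrix}7&3&3\\3&8&3\\3&3&4\end{bmatrix},\qquad G_2(1)=\begin{bmatrix}-3&-9&-7\\3&6&3\\-7&-9&-6\end{bmatrix}.$$
Both matrices are regular, and their average is exactly $G^\circ$. Hence a fixed compact neighborhood of this pair is captured for all small $\sigma$.

Given $p<1$, choose first $\sigma$ and then $\sum_{k\ge1}\alpha(k)^2$ small enough. By Lemma 2, with probability at least $p$ both sensors converge to the same exact zero of $y$, and its controller is destabilizing.

## 5 Conclusion

Among positive semidefinite gains, and with at least two states, distributed Q-learning is reliable for all well-posed plants exactly when the gains are scalar. Such gains tolerate almost any symmetric initialization. Every other choice, including any division of the rows among the sensors, allows false consensus on an open set of plants that depends on the gains. Agreement together with a vanishing mean Bellman residual therefore does not certify the controller. We have not classified the case $n=1$ or gains that are not positive semidefinite, and we have not determined the size of the failure probability in Theorem 1.
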